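# The Query Complexity of Definable Sets in Strings and Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bound of Grohe and Turán on the strong consistency dimension implies that a set defined in an $n$-vertex labeled binary tree by a monadic second-order (MSO) formula of fixed quantifier rank with $\ell$ parameters can be learned with $2\ell(\ell+1)\ln n+O(1)$ equivalence queries. The queries are MSO formulas of a fixed larger rank, again with $\ell$ parameters. We show that the quadratic dependence on $\ell$ cannot be removed. For every $\ell$ and $\varepsilon>0$ there is a target rank for which deterministic learners need $(1-\varepsilon)\ell^2\log_2 n-O(1)$ queries, even on unlabeled strings and whatever fixed rank the queries have. On strings we give a matching upper bound of $(\ell^2+o(1))\log_2 n$ for every fixed target rank. For queries with $L\ge\ell$ parameters, the best coefficient of $\log_2 n$ valid for all target ranks is $\Theta(\ell+\ell^2/(L-\ell+1))$, on strings and on binary trees.

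## 1. Introduction

In learning with *equivalence queries* [1], a learner tries to identify an unknown member of a concept class $\mathcal C$. It proposes hypotheses and receives a counterexample to each wrong one. If arbitrary hypotheses are allowed, the halving algorithm [13] needs at most $\log|\mathcal C|$ counterexamples. (Throughout, $\log$ is to base 2.) More may be needed if the hypotheses have to resemble the concepts. Balcázar, Castro, Guijarro and Simon [3] showed that the loss is controlled by a combinatorial parameter, the *strong consistency dimension*.

Grohe and Turán [11] applied this result to logic. Their concepts are the sets of vertices of a labeled binary tree that are defined by an MSO formula $\varphi(x,y_1,\dots,y_\ell)$ of bounded quantifier rank, with vertices substituted for the *parameters* $y_i$. Their hypotheses have a larger, but still bounded, rank and the same number of parameters. They bounded the strong consistency dimension by $2(\ell+1)$. There are $O(n^\ell)$ concepts in a tree with $n$ vertices, so
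$$2\ell(\ell+1)\ln n+O(1)\tag{1}$$
queries suffice. The very large constants that come from the logic affect only the additive term.

Grohe and Turán point out that logarithmic growth in $n$ is necessary. Combining $\ell$ binary searches gives a lower bound of about $\ell\log n$, which the halving algorithm matches. This leaves a factor of order $\ell$ between (1) and the lower bound. The question is whether that factor comes from the method or is the real cost of using only $\ell$ parameters.

We show that the cost is real. For every $\varepsilon>0$, once the target rank is large enough in terms of $\ell$ and $\varepsilon$, a deterministic learner needs $(1-\varepsilon)\ell^2\log n-O(1)$ queries. This holds on strings over a one-letter alphabet, and raising the rank of the hypotheses changes only the additive term. Thus, as a bound for all target ranks, the leading term of (1) can be improved by a factor of at most $2\ln2\cdot(1+1/\ell)$, which tends to about $1.39$.

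On strings, this improvement is possible in full. For each fixed target rank we give a learner that asks $(\ell^2+o(1))\log n$ queries. Hence $\ell^2$ is the exact coefficient for strings.

We also determine how much additional parameters help. If hypotheses may have $L\ge\ell$ parameters, the best coefficient valid for all target ranks is at least
$$\max\Big\{\ell,\ \frac{\ell^2}{L-\ell+1}\Big\}.$$
It is less than twice this number on strings, and less than three times this number on binary trees. In particular, one extra parameter roughly halves the coefficient on strings when $\ell$ is large, and at least $2\ell-1$ parameters are needed to match the halving algorithm. All our results concern formulas with one free variable besides the parameters, and they count queries rather than computation time.

Later work on learning MSO-definable sets in strings [10], trees [9] and graphs of bounded clique-width [4] deals with the time needed to find a hypothesis for a given sample. We know of no earlier improvement of either query bound above. Chase and Freitag [6] and Hanneke, Livni and Moran [12] bound the query complexity of general classes in terms of the Littlestone dimension and the strong consistency dimension. As recalled in [12], some classes need about the product of these two dimensions, while others need only about their maximum. So the general theory does not decide our question.

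The closest relative of our lower bound concerns boxes in $\{1,\dots,n\}^d$. Chen and Maass [7] learn them with $O(d^2\log n)$ queries that are boxes, and Auer [2] proved a lower bound of $\Omega((d^2/\log d)\log n)$. Our adversary exploits the *credit assignment problem* that is central to that work: the learner is not told which parameter accounts for a counterexample. Our upper bound for strings uses Simon's factorization theorem [14], which Grohe, Löding and Ritzert [10] used earlier in MSO learning. The use of disjoint conflicting pairs to place the parameters of a hypothesis comes from [11].

Sections 2 and 3 collect what we need about definability and queries. Section 4 proves the lower bound. Sections 5 and 6 give the upper bounds for strings and for trees. Section 7 combines the bounds and lists open questions.

## 2. Definability

We use the setting of [11]. For a finite alphabet $\Sigma$, a *$\Sigma$-tree* is a finite ordered binary tree whose vertices are labeled by letters of $\Sigma$. It is viewed as a structure with the left child relation, the right child relation, the ancestor order $\preceq$, and a unary relation for each letter. A *string* is a tree without right children. We identify the vertices of a string with $[n]=\{1,\dots,n\}$ and call them *positions*. For sets of positions, $I<J$ means that every element of $I$ precedes every element of $J$.

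By $\mathcal{MSO}(q,\ell,\mathcal T)$ we denote the class of all sets $\{a\mid\mathcal T\models\varphi(a,\bar b)\}$, where $\varphi(x,y_1,\dots,y_\ell)$ is an MSO formula of quantifier rank at most $q$ and $\bar b$ is an $\ell$-tuple of vertices. Up to equivalence there are finitely many such formulas, so the class has size $O(|\mathcal T|^\ell)$. Constants in $O$-notation may depend on the alphabet, the ranks, the numbers of parameters and $\varepsilon$, but never on the tree.

The following is a standard form of the correspondence between MSO and finite automata.

**Theorem 1 (Büchi [5])** *For all $\Sigma,q,\ell$ there is a morphism $h$ from $\Sigma^*$ to a finite monoid with the following property. The truth of an MSO formula $\varphi(x,y_1,\dots,y_\ell)$ of rank at most $q$ in a string depends only on the order type of the positions assigned to the variables, the letters at these positions, and the sequence of $h$-images of the factors before, between and after them.*

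*Conversely, for every morphism $h$ to a finite monoid, the statement that the factor between two positions has a given $h$-image is expressible in MSO.*

## 3. Equivalence queries

Let $\mathcal C\subseteq\mathcal H$ be families of subsets of a finite set. A learner proposes sets $H\in\mathcal H$ until it proposes the target $C\in\mathcal C$. After each wrong proposal it receives an element of the symmetric difference of $H$ and $C$. The least worst-case number of queries of a deterministic learner is $\mathrm{EQ}(\mathcal C,\mathcal H)$. To prove $\mathrm{EQ}(\mathcal C,\mathcal H)\ge T$, it suffices to give an adversary that answers $T$ queries by counterexamples all consistent with one concept.

An *example* is a pair $(c,\lambda)$ of an element and a label $\lambda\in\{0,1\}$. A set *violates* the example if its characteristic function differs from $\lambda$ at $c$. A *partially specified set* is a set $U$ of examples in which no element has both labels. An *extension* of $U$ is a set that violates none of its examples.

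Our upper bounds use the following well-known fact, due to Gallai in the case of intervals.

**Lemma 2** *If a family of non-empty connected subsets of a tree has no $L+1$ pairwise disjoint members, then some set of at most $L$ vertices meets all members.*

Indeed, choose a member whose top vertex is deepest. Every member that meets it contains this vertex, and induction applies to the others.

For the rest of the paper, $1\le\ell\le L$ and
$$r=L-\ell+1 .$$

## 4. The lower bound

Let $\mathcal S_n$ be the string of length $n$ over a one-letter alphabet.

**Theorem 3** *For all $1\le\ell\le L$ and $\varepsilon>0$ there is a $q$ such that for every fixed $Q\ge q$,*
$$\mathrm{EQ}\big(\mathcal{MSO}(q,\ell,\mathcal S_n),\mathcal{MSO}(Q,L,\mathcal S_n)\big)\ \ge\ (1-\varepsilon)\max\Big\{\ell,\frac{\ell^2}{L-\ell+1}\Big\}\log n-O(1).$$

We first prove the bound for a combinatorial game, and then embed the game in $\mathcal S_n$.

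**4.1. The threshold game.** The domain is $[k]\times[m]$. We call the elements of $[k]$ *cells* and those of $[m]$ *colors*. A target is given by cells $b_1<\dots<b_\ell$ and a map $g:[m]\to[\ell]$. It is the set
$$\{(x,\gamma)\mid b_{g(\gamma)}<x\}.$$
A hypothesis is any set $H$ for which there is a set $Y$ of at most $L$ cells such that
$$(x,\gamma)\in H\iff(x',\gamma)\in H\qquad\text{whenever }x\le x'\text{ and }[x,x']\cap Y=\emptyset .\tag{2}$$

An interval of cells has *order* $a\ge1$ if it has $2^a-1$ elements. For $a\ge2$ it consists of a midpoint and two *halves* of order $a-1$. For $a\ge4$ it contains five disjoint intervals of order $a-3$.

A *state* of the adversary consists of intervals $R_1<\dots<R_\ell$ in $[k-1]$ and the values of $g$ on the colors used so far. We require that all answers given so far are correct for every $\bar b\in R_1\times\dots\times R_\ell$.

The adversary plays in rounds. In a round it runs $L$ binary searches on fresh colors. Only afterwards does it decide which threshold belongs to which color. This decision makes all but $r$ of the searches irrelevant.

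**Lemma 4** *Let $t\ge1$, and let $u_1,\dots,u_\ell\in[0,1]$ have sum $r$. Consider a state in which $R_j$ has order $a_j\ge t+4$ for every $j$. Using $L+1$ fresh colors, the adversary can answer $t$ queries and reach a state with orders $a_j-3-p_j$. Here the $p_j$ are integers with $0\le p_j\le t$, we have $p_j=0$ whenever $u_j=0$, and*
$$\sum_{j:\,u_j>0}p_j/u_j\le t .$$

*Proof:* Cut the real interval $(0,L+1]$ into consecutive segments $X_1,\dots,X_\ell$, open on the left and closed on the right, of lengths $1+u_1,\dots,1+u_\ell$. This is possible because $\ell+r=L+1$. Each segment contains at most two integers.

In $R_j$ choose five disjoint intervals of order $a_j-3$, numbered from left to right. Call the first, third and fifth *spare*. Assign the second and the fourth, as far as needed and in this order, to the integers $i\in X_j\cap[L]$. Call the interval assigned to $i$ the *site* $W_i$. Then $W_1<\dots<W_L$. Let $\gamma_0,\dots,\gamma_L$ be the fresh colors.

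To answer a query $H$, let $x_i$ be the current midpoint of $W_i$, and put $x_0=0$ and $x_{L+1}=k$. The $L+1$ intervals $[x_i+1,x_{i+1}]$ are disjoint, so one of them misses the set $Y$ of (2). For this $i$, either both or neither of $(x_i+1,\gamma_i)$ and $(x_{i+1},\gamma_i)$ belong to $H$.

- If both do, the adversary declares $(x_i+1,\gamma_i)$ negative. If $i\ge1$, it replaces $W_i$ by its right half.
- If neither does, it declares $(x_{i+1},\gamma_i)$ positive. If $i<L$, it replaces $W_{i+1}$ by its left half.

Suppose that $W_i$ has been halved $t_i$ times after $t$ queries. Then $\sum_i t_i\le t$. All answers of color $\gamma_i$ are correct for every threshold $b\in[k-1]$ with
$$\min W_i\le b\le\max W_{i+1},\tag{3}$$
where the first inequality is omitted for $i=0$ and the second for $i=L$.

For $\theta\in(0,1)$ we define a new state. Let $g(\gamma_i)$ be the index of the segment that contains $i+\theta$. Each $X_j$ contains one or two of the numbers $\theta,1+\theta,\dots,L+\theta$.

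- Suppose $X_j$ contains $i-1+\theta$ and $i+\theta$. Then it contains $i$, so $W_i\subseteq R_j$. Replace $R_j$ by $W_i$, and put $p_j=t_i$. The elements of $W_i$ satisfy (3) for both $\gamma_{i-1}$ and $\gamma_i$.
- Suppose $X_j$ contains only $i+\theta$. The sites of index at most $i$ lie in $R_1\cup\dots\cup R_j$, and the others lie in $R_j\cup\dots\cup R_\ell$. So some spare interval of $R_j$ lies after all of the former and before all of the latter. Its elements satisfy (3) for $\gamma_i$. Replace $R_j$ by it, and put $p_j=0$.

Thus every $\theta$ gives a state. If $u_j=0$, the second case always applies to $j$.

Now choose $\theta$ uniformly at random, as in systematic sampling. The expected number of points $i+\theta$ in $X_j$ is $1+u_j$, so the first case applies to $j$ with probability $u_j$. Hence $\mathbb E[p_j]\le u_j\sum_{i\in X_j\cap[L]}t_i$. Dividing by $u_j$ and summing over the $j$ with $u_j>0$ shows that some $\theta$ satisfies the required inequality. □

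It remains to choose the numbers $u_j$. The adversary protects a threshold whose interval has become short by giving it a small $u_j$.

**Lemma 5** *For every $0<\varepsilon<1$ there is an $m$, polynomially bounded in $\ell$ and $1/\varepsilon$, such that the adversary can answer $(1-\varepsilon)\max\{\ell,\ell^2/r\}\log k-O(1)$ queries in the threshold game.*

*Proof:* From a state with orders $a_j$, the adversary can answer $\sum_j(a_j-1)$ further queries using $\ell$ fresh colors. For each $j$ in turn it takes a fresh color $\gamma$ and sets $g(\gamma)=j$. While $R_j$ has order at least 2, it returns $(x,\gamma)$ for the midpoint $x$ of $R_j$, with the label that contradicts the hypothesis, and keeps the half of $R_j$ that agrees with this label. We call this the *end game*. Played from the start, it proves the lemma for $r\ge\ell$.

So let $r<\ell$. Put
$$D=\lceil(3r/\varepsilon)^2\rceil,\qquad P=\ell^2D^2,\qquad m=(L+1)P+\ell .$$
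Let $t$ be the largest integer such that $[k-1]$ contains $\ell$ disjoint intervals of order $D^2t+3P+1$. These intervals form the initial state. We may assume $t\ge1$. Put $E=D^2t$, so that $E=\log k-O(1)$.

Each index $j$ has a *credit* $w_j$, which is initially $E$ and decreases by $p_j$ in each round. After $i$ rounds, $R_j$ has order $w_j+3(P-i)+1$. Call $j$ *active* if $w_j\ge Dt$. For $A\subseteq[\ell]$ let
$$V(A,\bar w)=\min\Big\{\sum_{j\in A}\frac{w_j}{u_j}\ \Big|\ 0<u_j\le1,\ \sum_{j\in A}u_j\le r\Big\}.$$
We follow the value of $V$ for the set $A$ of active indices. Initially it is $\ell^2E/r$, and it never exceeds $\ell^2E$. If $|A|\le r$, then $V=\sum_{j\in A}w_j$. If $|A|>r$, the minimum is attained at
$$u_j=\min\{1,\nu\sqrt{w_j}\},\tag{4}$$
where $\nu>0$ is the unique number for which these values have sum $r$. This holds because (4) minimizes $w_j/u+u/\nu^2$ over $u\in(0,1]$.

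As long as $|A|>r$ and fewer than $P$ rounds have been played, the adversary plays a round according to Lemma 4. It uses (4) for active $j$, and $u_j=0$ for the others. Only active indices lose credit, and each loses at most $t$ per round. So all credits stay at least $(D-1)t\ge t$, and the assumption of Lemma 4 on the orders is satisfied.

Let $\bar w'$ be the credits after a round. Let $\nu'$ and $u'_j$ be given by (4) for $\bar w'$ and the same set $A$. For $j\in A$ we have $(1-1/D)w_j\le w'_j\le w_j$. Hence $\nu'\ge\nu$ and $u'_j\ge(1-1/D)u_j$. Therefore
$$V(A,\bar w)\le\sum_{j\in A}\frac{w_j}{u'_j}=V(A,\bar w')+\sum_{j\in A}\frac{p_j}{u'_j}\le V(A,\bar w')+\frac t{1-1/D}.\tag{5}$$

Next we remove from $A$, one at a time, the indices $j$ that have become inactive. Put $\beta=1/(\ell\sqrt D)$. Multiplying an optimal vector for $A\setminus\{j\}$ by $1-\beta$ and setting $u_j=\beta$ shows that
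$$V(A,\bar w')\le\frac{V(A\setminus\{j\},\bar w')}{1-\beta}+\frac{w'_j}\beta .$$
Since $w'_j<E/D$, the removal decreases $V$ by at most $\beta\ell^2E+E/(D\beta)=2\ell E/\sqrt D$. There are at most $\ell$ removals in the whole game.

If $P$ rounds are played, the adversary has answered $Pt=\ell^2E$ queries, which is enough. Otherwise the rounds stop with $|A|\le r$. The number of queries in the end game is then at least the final value of $V$. By (5) and the bound on removals, the total number of queries is at least
$$\Big(1-\frac1D\Big)\Big(\frac{\ell^2E}r-\frac{2\ell^2E}{\sqrt D}\Big)\ge\Big(1-\frac{3r}{\sqrt D}\Big)\frac{\ell^2E}r\ge(1-\varepsilon)\frac{\ell^2E}r .\qquad\square$$

**4.2. From the game to formulas.**

*Proof of Theorem 3:* We may assume $\varepsilon<1$. Take $m$ from Lemma 5. For $\gamma\in[m]$ let $\mu_\gamma(x)$ be an MSO formula saying that $x\equiv\gamma\pmod m$, and let $q$ bound the ranks of these formulas. Then for every $g:[m]\to[\ell]$ the formula
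$$\varphi_g(x,\bar y)=\bigvee_{\gamma\in[m]}\big(\mu_\gamma(x)\wedge y_{g(\gamma)}\prec x\big)$$
has rank at most $q$.

Given $Q$, let $h$ be the morphism of Theorem 1 for rank $Q$ and $L$ parameters. Let $v$ be the word of length $m$, and choose $K\ge1$ such that $h(v)^K$ is idempotent. Divide a prefix of $\mathcal S_n$ into $k=\lfloor n/(3Km)\rfloor$ factors $v^{3K}$, which represent the cells. Represent $(x,\gamma)$ by the $\gamma$th position of the $(K+1)$st copy of $v$ in cell $x$. If $y_j$ is the last position of cell $b_j$ for each $j$, then $\varphi_g$ agrees with the target $(\bar b,g)$ on all representatives.

Now consider a hypothesis in $\mathcal{MSO}(Q,L,\mathcal S_n)$, and let $Y$ be the set of cells that contain one of its parameters. Suppose $[x,x']\cap Y=\emptyset$, and move the free variable from the representative of $(x,\gamma)$ to that of $(x',\gamma)$. This transfers a multiple of $K$ copies of $v$ from the factor on its right to the factor on its left. Both factors contain at least $K$ copies before and after the move, so their $h$-images do not change. By Theorem 1, the hypothesis satisfies (2) on the representatives. Lemma 5 now applies, with $\log k=\log n-O(1)$. □

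**Remark 6** The targets need second-order quantifiers only to define the colors. If $v$ consists of $m$ distinct letters, the same proof works on prefixes of $vvv\cdots$, and the formulas $\varphi_g$ become quantifier-free. So over this alphabet the lower bound holds for quantifier-free targets against MSO hypotheses of any fixed rank.

## 5. The upper bound for strings

**Theorem 7** *For all $\Sigma$, $q$ and $1\le\ell\le L$ there is a $Q\ge q$ such that for every $\Sigma$-string $\mathcal S$ of length $n\ge2$,*
$$\mathrm{EQ}\big(\mathcal{MSO}(q,\ell,\mathcal S),\mathcal{MSO}(Q,L,\mathcal S)\big)\ \le\ \frac{\ell L}{L-\ell+1}\log n+O\big((\log n)^{4/5}\big).$$

We first replace formulas by a normal form. The learner then covers the possible parameter tuples by products of intervals, and measures its progress by a small power of their volumes.

**5.1. Profiles.** We use the factorization forest theorem in the following form.

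**Theorem 8 (Simon [14], Colcombet [8])** *For every finite monoid $M$ there is an $N$ with the following property. Let $\sigma$ map the pairs $x<y$ in $[n]$ to $M$ so that $\sigma(x,y)\sigma(y,z)=\sigma(x,z)$. Then the positions can be given* levels *in $[N]$ such that, for every interval $I$, the map $\sigma$ is constant on the pairs of positions of $I$ that have the greatest level occurring in $I$.*

Suppose the positions have levels, and also colors $\chi(x)$ from a finite set. For $0\le x<y\le n+1$ we define the *shape* $\mathrm{sh}(x,y)$. It is $0$ if $y=x+1$. Otherwise let $k$ be the greatest level strictly between $x$ and $y$. The shape is $(k,1)$ if this level occurs there once, and $(k,2)$ if it occurs at least twice.

In this section, tuples of positions are non-decreasing. Let $\bar b=(b_1,\dots,b_p)$, and put $b_0=0$ and $b_{p+1}=n+1$. For a position $x$, choose $i$ with $b_i<x\le b_{i+1}$. The *profile* of $x$ over $\bar b$ is $i$ if $x=b_{i+1}$, and otherwise
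$$\big(i,\ \chi(x),\ \mathrm{sh}(b_i,x),\ \mathrm{sh}(x,b_{i+1})\big).$$
A function $F$ from profiles to $\{0,1\}$ and a tuple $\bar b$ define the set of positions whose profile over $\bar b$ is mapped to $1$. Let $\mathcal D_p$ be the class of sets defined in this way by $p$-tuples.

**Lemma 9** *There is a $Q\ge q$ such that every $\Sigma$-string $\mathcal S$ can be equipped with $O(1)$ levels and $O(1)$ colors for which*
$$\mathcal{MSO}(q,\ell,\mathcal S)\subseteq\mathcal D_\ell\qquad\text{and}\qquad\mathcal D_L\subseteq\mathcal{MSO}(Q,L,\mathcal S).$$

*Proof:* Take $h$ from Theorem 1. For $x\le y$ let $\sigma(x,y)$ be the image of the factor at positions $x,\dots,y-1$. Among the level assignments with the property of Theorem 8, take the lexicographically least one.

For $k\in[N]$, let $x_k^-$ be the last position before $x$ of level at least $k$, and let $x_k^+<x_k^{++}$ be the first two such positions after $x$. The color of $x$ records its letter and the images of the prefix before it and the suffix after it. For every $k$ it also records
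$$\sigma(x_k^-,x),\qquad\sigma(x+1,x_k^+),\qquad\sigma(x_k^+,x_k^{++}),$$
as far as these are defined.

Let $x<y$ be positions. If $\mathrm{sh}(x,y)=(k,1)$, the factor strictly between them has image $\sigma(x+1,x_k^+)\,\sigma(y_k^-,y)$. If $\mathrm{sh}(x,y)=(k,2)$, then by Theorem 8 it has image $\sigma(x+1,x_k^+)\,\sigma(x_k^+,x_k^{++})\,\sigma(y_k^-,y)$. So this image is determined by $\chi(x)$, $\chi(y)$ and $\mathrm{sh}(x,y)$. For fixed parameters, the profile of $x$ over their sorted tuple therefore determines all the data in Theorem 1. This gives the first inclusion.

A level assignment is a tuple of $N$ sets. The property in Theorem 8 and lexicographic minimality are both expressible in MSO. Hence levels, colors, shapes and profiles are defined by formulas that do not depend on $\mathcal S$. This gives the second inclusion. □

It now suffices to learn $\mathcal D_\ell$ with hypotheses from $\mathcal D_L$.

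Let $U$ be a partially specified set. A *conflict* of $U$ is a triple $(J,c,d)$, where $J$ is an interval and $c<d$ are positions in $J$, such that

- $c$ and $d$ have the same color and have opposite labels in $U$, and
- $c$ and $d$ have the same profile over every tuple that avoids $J$.

The next lemma adapts the argument of [11, Theorem 32].

**Lemma 10** *If $U$ has no $L+1$ conflicts with pairwise disjoint intervals, then $U$ has an extension in $\mathcal D_L$.*

*Proof:* By Lemma 2, some $L$-tuple $\bar a$ meets the interval of every conflict. It suffices to show that positions with opposite labels have different profiles over $\bar a$.

Suppose that $c<d$ have opposite labels and the same profile. Then both lie in one open interval $J=(a_i,a_{i+1})$. From $\mathrm{sh}(a_i,c)=\mathrm{sh}(a_i,d)$ we get $\mathrm{sh}(b,c)=\mathrm{sh}(b,d)$ for all $b\le a_i$, and similarly on the right. So $(J,c,d)$ is a conflict whose interval misses $\bar a$, a contradiction. □

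**5.2. Boxes.** An interval is *long* if it has at least two elements. The *height* of a long interval is its greatest level, and its *peaks* are its positions of that level. A singleton has height $0$. The *pieces* of a long interval $I$ are its single peaks and its maximal subintervals containing no peak of $I$. Every piece has smaller height than $I$.

Let $I$ be long, and let $c$ be any position. An element $y\in I$ is *far* from $c$ if at least two peaks of $I$ lie strictly between $y$ and $c$. The far elements to the left and to the right of $c$ form intervals $I^-(c)$ and $I^+(c)$, possibly empty. Both are unions of pieces, and at most five peaks of $I$ lie outside them.

A *box* is a tuple $z=(F;I_1,\dots,I_\ell)$. Here $F$ maps profiles to $\{0,1\}$, and the $I_i$ are non-empty intervals with $I_i=I_{i+1}$ or $I_i<I_{i+1}$ for all $i<\ell$. The *members* of $z$ are the non-decreasing tuples in $I_1\times\dots\times I_\ell$. A member violates an example if the set it defines with $F$ does. We put
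$$\mathrm{vol}(z)=\prod_{i}|I_i|,\qquad\mathrm{rk}(z)=\sum_i\mathrm{height}(I_i)+|\{i\mid I_i=I_{i+1}\}| .$$
A *subbox* of $z$ is a box with the same $F$ and with intervals $I'_i\subseteq I_i$. Passing to a subbox increases neither $\mathrm{vol}$ nor $\mathrm{rk}$, and $\mathrm{rk}(z)=O(1)$.

Fix a position $c$. A *main* subbox of $z$ is obtained by replacing each long interval $I$, in all its occurrences alike, by a non-empty one of $I^-(c)$ and $I^+(c)$. It is *large* if each chosen part contains more than $10(L+1)$ peaks of the interval from which it was taken. We need three facts.

(a) *There are at most two main subboxes. If there are two, they differ only in the part chosen from one interval of $z$, and this interval contains $c$.* Indeed, $I^-(c)$ and $I^+(c)$ can both be non-empty only if $c\in I$.

(b) *The profile of $c$ is the same over all members of a main subbox.* Indeed, $\mathrm{sh}(y,c)$ is constant for $y\in I^-(c)$, since two peaks of $I$ lie between $y$ and $c$. The same holds on the right.

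(c) *The members of $z$ that lie in no large main subbox can be covered by $O(1)$ subboxes $z'$ with $\mathrm{rk}(z')<\mathrm{rk}(z)$.* To see this, partition each long interval $I$ as follows. Keep each of $I^-(c)$ and $I^+(c)$ whole if it contains more than $10(L+1)$ peaks of $I$, and cut everything else into pieces. This gives $O(1)$ parts. A member $\bar b$ lies in the subbox in which each long $I_i$ is replaced by the part containing $b_i$. If $\mathrm{rk}$ does not drop, then no piece was chosen and no equal intervals were separated, so this subbox is a large main subbox.

We call the subboxes in (c) the *fragments* of $z$.

Let $e=(c,\lambda)$ be an example. By (b), either every member of a main subbox violates $e$, or none does. In the latter case we say that the subbox *agrees* with $e$. There are three possibilities.

- If no large main subbox agrees with $e$, then $e$ *destroys* $z$.
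- Otherwise, if all main subboxes agree with $e$, then $e$ *keeps* $z$, and we put $z^e=z$.
- Otherwise there are two main subboxes. One of them, denoted by $z^e$, is large and agrees with $e$, and the other does not agree. Let $I$ be the interval of $z$ containing $c$. We say that $e$ *pushes* $I$ (and $z$) *left* if $z^e$ uses $I^-(c)$, and *right* if it uses $I^+(c)$.

Let $\rho(z,e)=\mathrm{vol}(z^e)/\mathrm{vol}(z)$, with $\rho(z,e)=0$ if $z$ is destroyed. If an example $e$ at $c$ pushes $I$ left, and an example $e'$ at $c'\ge c$ pushes the same interval right, then the retained parts of $I$ are disjoint. Hence
$$\rho(z,e)+\rho(z,e')\le1 .\tag{6}$$

The next lemma says that to account for $L+1$ disjoint conflicts, a box must repeatedly use one interval for two neighboring conflicts. We identify the two positions of a conflict with the corresponding examples of $U$.

**Lemma 11** *Let $(J_i,c_i,d_i)$, for $0\le i\le L$, be conflicts with $J_0<\dots<J_L$. Let $z$ be a box that none of their $2L+2$ examples destroys. Then for at least $r$ indices $i\in[L]$ there are an interval $I$ of $z$ and examples $e_i\in\{c_{i-1},d_{i-1}\}$ and $e'_i\in\{c_i,d_i\}$ such that $e_i$ pushes $I$ left and $e'_i$ pushes $I$ right.*

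*Moreover, if $e_i=c_{i-1}$ then $d_{i-1}$ pushes $z$ right, and if $e'_i=d_i$ then $c_i$ pushes $z$ left.*

*Proof:* Call an element of a long interval of $z$ *generic* if it is far from all $2L+2$ examples. The element of a singleton interval is also generic. At most $10(L+1)$ peaks of an interval fail to be generic. Since $z$ has a large main subbox, every interval of $z$ has a generic element.

A *generic tuple* is obtained by choosing one generic element in each interval and using it for all occurrences of that interval. It lies in a main subbox for each of the examples. Consequently:

(i) If a generic tuple violates one of the examples, then this example pushes some interval $I$. The entry of the tuple in $I$ lies on the discarded side, and the retained side contains a generic element.

We also claim:

(ii) If an interval $I$ has generic elements $y<c_i$ and $y'>d_i$, then $c_i$ and $d_i$ push $I$ in opposite directions.

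There are two peaks of $I$ between $y$ and $c_i$, and two between $d_i$ and $y'$. Hence $\mathrm{sh}(b,c_i)=\mathrm{sh}(b,d_i)$ for all $b\le y$, and $\mathrm{sh}(c_i,b)=\mathrm{sh}(d_i,b)$ for all $b\ge y'$. Take two generic tuples that differ only in using $y$ or $y'$ for $I$. Over either tuple, $c_i$ and $d_i$ have the same profile. So each tuple violates one of these two examples. Neither example is violated by both tuples, because the tuples lie in its two main subboxes and $z$ is not destroyed. This proves (ii).

For each $i$ we now find an interval $I(i)$ of $z$ with the following properties.

1. It has a generic element that is at most $\max J_i$, and one that is at least $\min J_i$.
2. If it has a generic element to the right of $J_i$, then $d_i$ pushes it left, or $c_i$ and $d_i$ push it in opposite directions.
3. If it has a generic element to the left of $J_i$, then $c_i$ pushes it right, or $c_i$ and $d_i$ push it in opposite directions.

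If all generic elements of some interval lie in $J_i$, we take that interval. Otherwise some generic tuple avoids $J_i$, and so it violates an example $e\in\{c_i,d_i\}$. Let $I(i)$ be the interval that $e$ pushes. By symmetry, assume that the entry of the tuple in $I(i)$ lies to the right of $J_i$. By (i), $e$ pushes $I(i)$ left, and $I(i)$ has a generic element to the left of $e$. This gives property 1. Property 2 is clear if $e=d_i$, and follows from (ii) if $e=c_i$. Property 3 follows from (ii).

By property 1 we cannot have $I(i)<I(i-1)$. The box has at most $\ell$ distinct intervals, so $I(i-1)=I(i)$ for at least $L-(\ell-1)=r$ indices $i$. For such an $i$, property 1 shows that this interval has a generic element to the right of $J_{i-1}$ and one to the left of $J_i$. Let $e_i=d_{i-1}$ if this example pushes the interval left, and $e_i=c_{i-1}$ otherwise. Let $e'_i=c_i$ if this example pushes the interval right, and $e'_i=d_i$ otherwise. Properties 2 and 3 give all the assertions. □

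**5.3. The learner.**

*Proof of Theorem 7:* We may assume that $n$ is large. Put
$$\xi=(\log n)^{-1/5},\qquad\eta=\xi^3,\qquad\tau=1-2^{-\eta},\qquad\delta_0=\frac rL\,\tau\,\big(1-(2L+4)\xi\big).$$
Then $0<\delta_0<\tau\le\eta$. By concavity, any $\rho,\rho'\ge0$ with $\rho+\rho'\le1$ satisfy
$$(1-\rho^\eta)+(1-\rho'^{\,\eta})\ge2\tau.\tag{7}$$

The learner maintains a list $\mathcal Z$ of boxes such that some member of some box defines the target. Initially the list consists of the $O(1)$ boxes $(F;[n],\dots,[n])$. On receiving a counterexample $e$, the learner leaves each kept box unchanged. It replaces each pushed box $z$ by $z^e$ and the fragments of $z$, and each destroyed box by its fragments. By (c), no member consistent with $e$ is lost.

The *weight* of a box is
$$w(z)=\mathrm{vol}(z)^\eta\cdot\eta^{-2\,\mathrm{rk}(z)}\ \ge1 .$$
Let $W$ be the total weight of the list. Probabilities and expectations refer to choosing $z$ from the list with probability $w(z)/W$. For an example $e$, let
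$$\delta(e)=\mathbb E\big[1-\rho(z,e)^\eta\big],$$
and let $\alpha^-(e)$ and $\alpha^+(e)$ be the probabilities that $e$ pushes $z$ left and right, respectively. Call $e$ *cheap* if
$$\delta(e)<\delta_0\qquad\text{and}\qquad\min\{\alpha^-(e),\alpha^+(e)\}<\xi .$$

*Step 1: The cheap examples form a partially specified set with an extension in $\mathcal D_L$.*

Consider the two examples at one position. Each box is either destroyed by one of them, or pushed by them in opposite directions. In both cases (6) holds. By (7), their $\delta$-values have sum at least $2\tau$, so they are not both cheap.

By Lemma 10, it remains to rule out conflicts $(J_i,c_i,d_i)$ of cheap examples with $J_0<\dots<J_L$. Suppose they exist. We shall set aside some boxes and drop two of the $2L+2$ examples.

First set aside all boxes destroyed by one of the examples. An example $e$ destroys $z$ with probability at most $\delta(e)<\xi$, so these boxes have total probability less than $(2L+2)\xi$.

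Next we use that $d_0$ is cheap. If $\alpha^-(d_0)<\xi$, set aside the boxes that $d_0$ pushes left, and drop $d_0$. Otherwise $\alpha^+(d_0)<\xi$; then set aside the boxes that $d_0$ pushes right, and drop $c_0$. In either case, the dropped example cannot occur as $e_1$ in Lemma 11 for a remaining box. In the second case this follows from the last assertion of that lemma. Symmetrically, using $c_L$, we set aside boxes of probability less than $\xi$ and drop one of $c_L,d_L$, so that the dropped example cannot occur as $e'_L$.

There remain $2L$ examples, and boxes of total probability at least $1-(2L+4)\xi$. For each remaining box, Lemma 11 gives $r$ pairs $(e_i,e'_i)$ of remaining examples that satisfy (6). These $2r$ examples are distinct, because an example cannot push a box in both directions. By (7), the sum of $\delta(e)$ over the $2L$ remaining examples is at least
$$2r\tau\big(1-(2L+4)\xi\big)=2L\delta_0 .$$
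So one of them is not cheap. This contradiction completes Step 1.

The learner queries an extension given by Step 1. Consequently, no counterexample is cheap.

*Step 2: Bounding the number of counterexamples.*

For boxes $z,z'$ with intervals $I_i$ and $I'_j$, let $\mathrm{ov}(z,z')$ be the number of pairs $(i,j)$ with $I_i\cap I'_j\ne\emptyset$. It does not increase on passing to subboxes. Summing over ordered pairs of list entries, define
$$\Phi=\sum_{z,z'\in\mathcal Z}w(z)\,w(z')\,\big(1+\xi\,\mathrm{ov}(z,z')\big).$$
Then $1\le W^2\le\Phi\le(1+\xi\ell^2)W^2$.

Consider a counterexample $e$, and put $s(z)=\rho(z,e)^\eta$. A fragment of $z$ has weight at most $\eta^2w(z)$. So the pairs that involve a new fragment contribute $O(\eta^2)W^2$ to the new value of $\Phi$.

For the other pairs we use $w(z^e)\le s(z)w(z)$. Let $\mathrm{sep}(z,z')=1$ if $e$ pushes $z$ and $z'$ in opposite directions, and $\mathrm{sep}(z,z')=0$ otherwise. In the former case, two intervals that contained the position of $e$ become disjoint, so $\mathrm{ov}$ drops by at least one. Hence the term of $(z,z')$ in $\Phi$ decreases by at least $w(z)w(z')$ times
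$$1-s(z)s(z')+\xi\,s(z)s(z')\,\mathrm{sep}(z,z')\ \ge\ \max\big\{1-s(z)s(z'),\ \xi\,\mathrm{sep}(z,z')\big\}.$$
This includes destroyed boxes, for which $s=0$. Summing over all pairs, the decrease is at least
$$W^2\max\big\{1-(1-\delta(e))^2,\ 2\xi\,\alpha^-(e)\alpha^+(e)\big\}\ \ge\ W^2(2\delta_0-\delta_0^2).$$
The last inequality holds because $e$ is not cheap and $\xi^3\ge\delta_0$.

Since $\delta_0=(1-O(\xi))(r/L)\,\eta\ln2$, each counterexample decreases $\ln\Phi$ by at least
$$(1-O(\xi))\cdot\frac{2r}L\,\eta\ln2 ,$$
even after the fragments are included. Initially $\ln\Phi\le2\eta\ell\ln n+O(\log(1/\eta))$, and $\ln\Phi$ is never negative. So the number of counterexamples is at most
$$(1+O(\xi))\frac{\ell L}r\log n+O\Big(\frac1\eta\log\frac1\eta\Big)=\frac{\ell L}r\log n+O\big((\log n)^{4/5}\big).\qquad\square$$

## 6. The upper bound for trees

On trees, the arguments of [11] and [3] extend to $L\ge\ell$ and come within a constant factor of Theorem 3. Working with types instead of automata also shows that one additional quantifier suffices for the hypotheses.

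**Theorem 12** *For all $\Sigma$, $q$ and $1\le\ell\le L$, and every $\Sigma$-tree $\mathcal T$ with $n$ vertices,*
$$\mathrm{EQ}\big(\mathcal{MSO}(q,\ell,\mathcal T),\mathcal{MSO}(q+1,L,\mathcal T)\big)\ \le\ 2\Big(\ell+\frac{\ell^2}{L-\ell+1}\Big)\ln n+O(1).$$

Two vertices have the same *$q$-type over* a tuple if they satisfy the same MSO formulas of rank at most $q$ with this tuple as parameters. A *conflict region* of a partially specified set $U$ is a connected set $K$ containing two vertices that have opposite labels in $U$ and the same $q$-type over every tuple avoiding $K$.

**Lemma 13** *If $U$ has no $L+1$ pairwise disjoint conflict regions, then it has an extension in $\mathcal{MSO}(q+1,L,\mathcal T)$.*

*Proof:* By Lemma 2, some $L$-tuple $\bar a$ meets all conflict regions. Every union of $(q+1)$-types over $\bar a$ belongs to the hypothesis class. So it suffices to show that vertices $c,d$ with opposite labels have different $(q+1)$-types over $\bar a$. Suppose their types are equal. Then neither vertex occurs in $\bar a$.

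Each component of the tree with $\bar a$ removed is definable over $\bar a$ by a formula of rank 1. The formula specifies, for each $a_i$, whether $x$ lies in the left subtree of $a_i$, in its right subtree, or outside the subtree rooted at $a_i$. Hence $c$ and $d$ lie in one component $K$. Fix a winning strategy for Duplicator in the $(q+1)$-round MSO Ehrenfeucht–Fraïssé game on $(\mathcal T,\bar a,c)$ and $(\mathcal T,\bar a,d)$. In the first $q$ rounds, it answers vertices of $K$ by vertices of $K$.

Let $\bar b$ avoid $K$. In the $q$-round game on $(\mathcal T,\bar b,c)$ and $(\mathcal T,\bar b,d)$, Duplicator follows the fixed strategy on $K$ and copies moves outside $K$. For a set move, she treats its two parts separately. Every path from a vertex $x\in K$ to a vertex $v\notin K$ leaves $K$ through a vertex of $\bar a$. So the atomic relations between $x$ and $v$ are determined by $v$ and by the atomic relations between $x$ and $\bar a$. The fixed strategy preserves the latter, and Duplicator wins. Thus $K$ is a conflict region that misses $\bar a$, a contradiction. □

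*Proof of Theorem 12:* Put $\beta=r/(2L+2)<1/2$. Call an example *cheap* if it is violated by less than a $\beta$-fraction of the concepts consistent with the previous counterexamples. The cheap examples form a partially specified set.

Suppose that this set has $L+1$ disjoint conflict regions, and fix a witnessing pair of examples in each. The parameters of any concept avoid at least $r$ of the regions. So every concept violates at least $r$ of these $2L+2$ examples. By averaging, one of them is not cheap, a contradiction.

By Lemma 13, the learner can query an extension of the cheap examples. Every counterexample then eliminates at least a $\beta$-fraction of the remaining concepts. So there are at most $\beta^{-1}\ell\ln n+O(1)$ counterexamples. Finally, $\beta^{-1}\ell=2(\ell+\ell^2/r)$, because $L+1=\ell+r$. □

## 7. Conclusions

Fix a non-empty alphabet $\Sigma$. Let $\kappa_{\rm tree}(\ell,L)$ be the infimum of all $\kappa$ with the following property: for every $q$ there is a $Q\ge q$ such that
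$$\mathrm{EQ}\big(\mathcal{MSO}(q,\ell,\mathcal T),\mathcal{MSO}(Q,L,\mathcal T)\big)\le\kappa\log|\mathcal T|$$
for all sufficiently large $\Sigma$-trees $\mathcal T$. Define $\kappa_{\rm str}(\ell,L)$ in the same way for strings. Theorems 3, 7 and 12 give the following.

**Corollary 14** *For all $1\le\ell\le L$,*
$$\max\Big\{\ell,\frac{\ell^2}{L-\ell+1}\Big\}\le\kappa_{\rm str}(\ell,L)\le\frac{\ell L}{L-\ell+1}$$
*and*
$$\kappa_{\rm str}(\ell,L)\le\kappa_{\rm tree}(\ell,L)\le2\ln2\cdot\Big(\ell+\frac{\ell^2}{L-\ell+1}\Big).$$
*In particular, $\kappa_{\rm str}(\ell,\ell)=\ell^2$.*

With arbitrary hypotheses the coefficient is $\ell$. So on strings, requiring hypotheses of bounded rank with only $\ell$ parameters multiplies it by exactly $\ell$.

Several questions remain open. We have not determined $\kappa_{\rm tree}(\ell,\ell)$ exactly, and we do not know whether branching makes it larger than $\ell^2$. For $L>\ell\ge2$ the exact value of $\kappa_{\rm str}(\ell,L)$ is also open. It exceeds $\ell$ for $L\le2\ell-2$, and it would be interesting to know whether it equals $\ell$ for $L=2\ell-1$. Finally, the target rank in Theorem 3 grows with $\ell$ and $1/\varepsilon$, and one may ask for the exact coefficient at each fixed rank.
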